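# Smoothed Influence Functions of M, L and R Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamine (2001) stated that the kernel M, L and R-estimators of a regression function come from strongly Fréchet differentiable functionals, are asymptotically normal, and have bounded smoothed influence functions. We give a short, self-contained proof for a continuous, compactly supported density, a symmetric conditional law and regular scores. The generalized delta theorem, the implicit function theorem and all second variations are avoided. For the limit law we supply two conditions that the original statement omits. The density must be as smooth as the order of the kernel, and the sample must be $\beta$-mixing at rate $o(l^{-2})$ with bounded joint densities of the regressors.

**Keywords** *robustness, smoothed influence function, M-estimator, L-estimator, R-estimator, kernel regression, mixing.*

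**JEL Classification** C13, C14

## 1 Introduction

A kernel regression estimator is a local average, so one aberrant response can move it arbitrarily far. The usual remedy replaces the average by one of the M, L or R location estimators of Huber (see [13]). This was done by Härdle (see [12]), by Boente and Fraiman (see [4], [5]) and by Cheng and Cheng (see [7]).

To measure what is gained, Tamine (see [18]) adapted Hampel's influence curve (see [11]) to kernel estimators. His main result consists of Theorems 5, 7 and 9 and their corollaries. For each of the three estimators it gives a differential with quadratic remainder, a normal limit and a bounded smoothed influence function. His proof estimates three second variations, applies an implicit function theorem in a Banach space, and takes all the probability from the generalized delta theorem of Aït-Sahalia (see [1]). Čížek, Tamine and Härdle (see [8]) later studied the smoothed L-estimator under $\beta$-mixing. Bianco and Boente (see [3]) recently considered the related empirical influence functions.

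We prove Tamine's result with the mean value theorem, Fubini's theorem, Fourier inversion and Lindeberg's theorem for independent variables. The proof rests on three observations.

- The functionals depend only on the slice $y\mapsto f(x,y)$ of the density. All the analysis can be done on the real line, and no derivative of $f$ has to be estimated.
- At the centre of symmetry, the R-equation is an M-equation whose score depends on the distribution but is always odd. An odd score integrates to zero under the true law, so its variation contributes only at second order. One short argument then covers both M and R.
- One covariance bound controls the remainder and gives the central limit theorem, without blocking or coupling.

The ingredients have earlier sources. The cancellation of odd scores is familiar from adaptive estimation of a centre of symmetry (see Stone [17]). The identity used for L-estimators is that of Boos (see [6]), and the Fourier bound is Parzen's (see [14]). Telescoping characteristic functions is a form of the dependent Lindeberg method (see Rio [15], Coulon-Prieur and Doukhan [9], and especially Lemma 3 of Bardet et al. [2]). Our contribution is the short route that results from combining them.

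We obtain the differentials and influence functions under Tamine's hypotheses or weaker ones. We do not obtain the limit law from his printed hypotheses alone, because they contain no control of the bias and no quantitative condition on dependence. We add both, as (S1) and (S2), and explain in section 5 why conditions of this kind are needed. We also correct a few normalizing factors.

Section 2 gives the setting and an elementary delta theorem. Section 3 treats parameters identified by an odd score. Section 4 contains the main theorem, and section 5 discusses its assumptions. All proofs are in the appendix.

## 2 Functional analysis on one slice of the density

### 2.1 Setting and assumptions

Let $Z=(X,Y)\in\mathbb R^k\times\mathbb R$, with $k=d-1\ge1$, have distribution function $F$ and density $f$. Let $f_X$ be the density of $X$. We fix $x$ and assume throughout:

**(A0)** $f$ is continuous with compact support, and $f_X(x)>0$.

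Put $s_0=f(x,\cdot)$ and $g_0=s_0/f_X(x)$. Let $\mathcal B$ be the space of bounded, continuous, integrable functions on $\mathbb R$, with norm
$$\|u\|=\|u\|_1+\|u\|_\infty .$$
Let $\mathcal B_1$ be the set of $g\in\mathcal B$ with $\int g=1$. These functions may take negative values. We write $G(y)=\int_{-\infty}^y g$, and likewise $G_0$.

For a perturbation $H$ of $F$, put $\eta=\partial_1\cdots\partial_dH$ and $\eta_x=\eta(x,\cdot)$. The Sobolev norm $\|H\|_{L(\infty,d)}$ is the largest supremum norm among the derivatives of $H$ of order at most $d$. A functional $T$ is *strongly Fréchet differentiable* at $F$ if
$$T(F+H)=T(F)+D_FT.H+O(\|H\|_{L(\infty,d)}^2)$$
with $D_FT$ linear and continuous.

In [18], $H$ ranges over a Banach space of functions with compactly supported densities. By Baire's theorem these densities have a common compact support, and differentiability is understood here for such perturbations. If $I$ is a compact interval containing the supports of all the $\eta_x$, then
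$$\|\eta_x\|\le(1+|I|)\,\|H\|_{L(\infty,d)}. \tag{1}$$
It therefore suffices to obtain remainders of order $\|\eta_x\|^2$.

The letter $K$ denotes a univariate kernel and, when its argument is a vector, the product kernel. The estimator $\hat F_n$ has density $(nh^d)^{-1}\sum_{j=1}^nK((z-Z_j)/h)$. The sampling assumptions are as follows.

**(A1)** $(Z_j)_{j\in\mathbb Z}$ is strictly stationary with marginal $F$ and is $\beta$-mixing. Here $2\beta_l$ is the total variation norm of the difference between the joint law of $((Z_j)_{j\le0},(Z_j)_{j\ge l})$ and the product of its two marginals.

**(A2)** $K$ is even and of order $r$: $\int K=1$, $\int u^jK(u)du=0$ for $0<j<r$, and $\int|u|^r|K(u)|du<\infty$. Moreover $K,K'\in L^2$.

**(A3)** $h\to0$, $nh^{2r+k}\to0$ and $nh^{d+3}\to\infty$.

These follow from (A1)–(A3) of [18], where $nh^{4d}\to\infty$ is required. By Plancherel and Cauchy–Schwarz, the Fourier transform $K^*$ of $K$ is integrable, so $K$ is bounded and continuous.

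The two supplementary conditions are of the kind used since Robinson (see [16]).

**(S1)** $f$ is $r$ times continuously differentiable.

**(S2)** $\beta_l=o(l^{-2})$, and the pairs $(X_0,X_l)$, $l\ge1$, have densities bounded by a common constant.

### 2.2 Delta theorem and smoothed influence function

A functional $\tau$ defined near $g_0$ in $\mathcal B_1$ gives a functional of the joint law by
$$T(F+H)=\tau\Big(s\Big/\!\int s\Big),\qquad s=s_0+\eta_x .$$

**Definition 1** *The functional $\tau$ has influence curve $\chi$ if $\chi$ is bounded and continuous, $\int\chi g_0=0$, and*
$$\tau(g)=\tau(g_0)+\int\chi g+O(\|g-g_0\|^2). \tag{2}$$

**Definition 2** (Tamine [18]) *The smoothed influence function $SIF(x',y')$ is the value of $D_FT$ at the perturbation with density $h^{-d}K((z-z')/h)-f(z)$, where $z'=(x',y')$. The estimator is robust if $SIF$ is bounded for fixed $h$.*

**Theorem 1** *Assume (A0), and let $\tau$ have influence curve $\chi$.*

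*(i) We have*
$$T(F+H)=T(F)+\frac1{f_X(x)}\int\chi\,\eta_x+O(\|\eta_x\|^2).$$

*(ii) Under (A1)–(A3), (S1) and (S2), $T(\hat F_n)$ is defined with probability tending to one, is consistent, and satisfies*
$$\sqrt{nh^k}\,\big(T(\hat F_n)-T(F)\big)\Longrightarrow N(0,V),\qquad V=\frac1{f_X(x)}\int\chi^2g_0\int_{\mathbb R^k}K^2 .$$

## 3 Identification by an odd score

The next statement takes the place of the implicit function theorem. A function $\psi$ is *odd about $m$* if $\psi(2m-y)=-\psi(y)$.

**Theorem 2** *Let $g_0$ be symmetric about $m$. Let $\Omega(g,\theta)$ be defined near $(g_0,m)$ in $\mathcal B_1\times\mathbb R$, and write $\varepsilon=\|g-g_0\|$. Suppose that:*

*(a) $\Omega(g,m)=\int\psi_g\,g$, where $\psi_g$ is bounded, continuous and odd about $m$, and $\|\psi_g-\psi_{g_0}\|_\infty=O(\varepsilon)$;*

*(b) $\Omega$ is differentiable in $\theta$, and $-\partial_\theta\Omega(g,\theta)=\lambda+O(\varepsilon+|\theta-m|)$ with $\lambda>0$.*

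*Then there is $\delta>0$ such that, for small $\varepsilon$, $\Omega(g,\cdot)$ has exactly one zero $\tau(g)$ in $[m-\delta,m+\delta]$. Moreover $\tau(g_0)=m$, and $\tau$ has influence curve $\psi_{g_0}/\lambda$.*

## 4 Robustness of the M, L and R-estimators

As in [18], we now suppose that $g_0$ is symmetric about $m=E(Y\mid X=x)$.

### 4.1 M-regression

The functional $\tau_M(g)$ is a zero, in a small fixed neighbourhood of $m$, of
$$\Omega_M(g,\theta)=\int\Psi(y-\theta)g(y)dy .$$

**(M)** $\Psi$ is odd, bounded and twice continuously differentiable, and $\lambda_M=\int\Psi'(y-m)g_0(y)dy>0$.

We put $\chi_M(y)=\Psi(y-m)/\lambda_M$.

### 4.2 L-regression

Here $\tau_L(g)=\int_a^bJ_L(p)\,G^{-1}(p)\,dp$. The proof shows that $G^{-1}(p)$ is unambiguous for $g$ near $g_0$.

**(L)** $J_L$ vanishes outside $[a,b]\subset(0,1)$ and has bounded variation, and $g_0>0$ on $\{a\le G_0\le b\}$.

This covers the scores of [18], which are twice continuously differentiable on $[a,b]$ and may jump at its ends. With $q_p=G_0^{-1}(p)$, we put
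$$\chi_L(y)=\int_a^bJ_L(p)\,\frac{p-1\{y\le q_p\}}{g_0(q_p)}\,dp .$$

### 4.3 R-regression

The functional $\tau_R(g)$ is the zero near $m$ of
$$\Omega_R(g,\theta)=\int J_R\Big(\frac{G(y)+1-G(2\theta-y)}2\Big)g(y)dy .$$

**(R)** $J_R$ is twice continuously differentiable on $[0,1]$, $J_R(1-t)=-J_R(t)$, $g_0$ is Lipschitz, and $\lambda_R=\int J_R'(G_0)g_0^2>0$.

The Lipschitz condition follows from the hypothesis $F\in C^{d+1}$ of [18]. Since $g$ may be signed, we fix any compactly supported $C^2$ extension of $J_R$ to $\mathbb R$ with the same antisymmetry. We put $\chi_R=J_R(G_0)/\lambda_R$.

### 4.4 The main theorem

**Theorem 3** *Assume (A0) and the symmetry of $g_0$. Let $(T,\chi)$ be $(T_M,\chi_M)$ under (M), $(T_L,\chi_L)$ under (L), or $(T_R,\chi_R)$ under (R).*

*(i) $T$ is uniquely defined near $F$ and is strongly Fréchet differentiable at $F$ for the norm $\|\cdot\|_{L(\infty,d)}$, with*
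$$D_FT.H=\frac1{f_X(x)}\int\chi(y)\,\eta(x,y)\,dy .$$

*(ii) Under (A1)–(A3), (S1) and (S2), $T(\hat F_n)$ is a consistent estimator of $T(F)$, and*
$$\sqrt{nh^{d-1}}\,\big(T(\hat F_n)-T(F)\big)\Longrightarrow N(0,V),$$
*where, respectively,*
$$V_M=\frac{\int\Psi^2(y-m)f(x,y)dy}{\big(\int\Psi'(y-m)f(x,y)dy\big)^2}\int_{\mathbb R^k}K^2,$$
$$V_L=\int\Big[\int_a^bJ_L(p)\frac{p-1\{y\le q_p\}}{f(x,q_p)}dp\Big]^2f(x,y)dy\int_{\mathbb R^k}K^2,$$
$$V_R=\frac{\int_0^1J_R^2}{f_X(x)\,\lambda_R^2}\int_{\mathbb R^k}K^2 .$$

**Corollary 4** *Under the assumptions of Theorem 3(i) and (A2), the three estimators are robust. Their smoothed influence functions are*
$$SIF(x',y')=\frac{K\big((x-x')/h\big)}{h^{d-1}f_X(x)}\int\chi(y'+hu)K(u)du .$$

- For the Nadaraya-Watson estimator, the same formula with $\chi(y)=y-m$ gives Corollary 4 of [18], which is unbounded in $y'$.
- For $T_R$, part (i) is stronger than in [18], where the norm of order $d+1$ is used.
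- Our formulas correct some factors in [18]. Its Theorem 5 prints $h^{d/2}$ where its proof has $h^{(d-1)/2}$. Its Theorem 9 and Corollary 10 lack the factor $1/f_X(x)$. In its Corollaries 6, 8 and 10 the kernel in $x$ should always be divided by $h^{d-1}$. The two terms of its Corollary 8 that contain no kernel cancel each other.

## 5 Comments on the assumptions

### 5.1 Positivity of the density

Assumption (A4) of [18] bounds $f$ away from zero on its support. No continuous, compactly supported density has this property. We have kept only the positivity that is used, which is stated in (A0) and (L).

### 5.2 Why conditions are added

The following examples concern the M-estimator with $V>0$ and the bandwidth of [18], so that $nh^{4d}\to\infty$. The densities $f_X$ and $g_0$ are smooth and compactly supported, and $g_0$ is symmetric. In each case the linear term dominates the remainder. We only outline the computations, since no proof depends on them.

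- *Smoothness.* Take independent observations with $Y=|X^{(1)}-x^{(1)}|^\alpha+e$, where $e$ has density $g_0$ and is independent of $X$, and $d<\alpha<d+1$. Then $F\in C^{d+1}$. The moment $\mu_\alpha=\int|u|^\alpha K(u)du$ is analytic in $\alpha$ and $\mu_0=1$, so we can choose $\alpha$ with $\mu_\alpha\ne0$. The bias is $(\mu_\alpha+o(1))h^\alpha$, and $\sqrt{nh^k}\,h^\alpha\to\infty$.
- *Ties.* Let $Z_{j+1}=Z_j$ with probability $1/2$, and otherwise draw $Z_{j+1}$ afresh. Then $\beta_l\le2^{-l}$. The sample consists of about $n/2$ independent runs whose lengths have second moment $6$. The limit is therefore $N(0,3V)$.
- *Mixing rate.* Let $\zeta_j$ be constant on the cycles of a stationary aperiodic renewal process with tail $t^{-3/2}$, with an independent fair sign on each cycle. Given the signs, draw the $Z_j$ independently with densities $f_X(u)g_0(y)(1+\zeta_j\chi(y)/\|\chi\|_\infty)$. This sequence is $\beta$-mixing. The error contains a multiple of $n^{-1}\sum\zeta_j$, which has exact order $n^{-1/3}$, while $\sqrt{nh^k}\ge n^{3/8}$ for large $n$.

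If a null set of points is excluded, (S2) can be relaxed considerably. The argument follows the idea of Viennet's covariance inequality (see [19]).

**Proposition 5** *Assume (A1) and (A2). Suppose that $\sum\beta_l<\infty$, that $P(X_0=X_l)=0$ for all $l\ge1$, and that $|K(u)|\le C(1+|u|)^{-d}$. Then, for $x$ outside a Lebesgue null set, Theorems 1 and 3 hold without (S2).*

## 6 Conclusion

The robustness of the three estimators comes down to the one-dimensional expansion (2) with a bounded curve $\chi$. The differential and the smoothed influence function follow from it at once. Under the sampling conditions of section 2.1, one covariance bound then gives the limit law. Theorem 1 applies unchanged to any other functional of the conditional density that satisfies (2).

## A Proofs

The letter $C$ denotes constants that do not depend on $n$. For complex variables, $\operatorname{Cov}(A,B)=E(AB)-EA\,EB$.

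### A.1 Proof of Theorem 1

(i) Put $c=\int s=f_X(x)+\int\eta_x$ and $g=s/c$. Then $g-g_0=(\eta_x-g_0\int\eta_x)/c$ has norm $O(\|\eta_x\|)$. Since $\int\chi s_0=0$, we have $\int\chi g=c^{-1}\int\chi\eta_x$. Insert this and $c^{-1}=f_X(x)^{-1}+O(\|\eta_x\|)$ in (2).

(ii) Put
$$\kappa_j=K\Big(\frac{x-X_j}h\Big),\qquad A_n(\varphi)=\frac1{nh^k}\sum_{j=1}^n\kappa_j\varphi(Y_j).$$
The slice of the estimated density is $\hat s(y)=A_n\big(h^{-1}K((y-\cdot)/h)\big)$. Since $f_X$ is bounded, $E|\kappa_0|+E\kappa_0^2\le Ch^k$.

*Step 1: the covariance bound.* Let $\gamma_l$ be the supremum of $|\operatorname{Cov}(U\kappa_0,W\kappa_l)|$ over complex $U,W$ of modulus at most one, where $U$ is a function of $(Z_j)_{j\le0}$ and $W$ is a function of $Z_l$. The bounded joint densities give $\gamma_l\le Ch^{2k}$, and the definition of $\beta_l$ gives $\gamma_l\le C\beta_l$.

For any $\delta>0$, use the first bound when $l\le\delta h^{-k}$ and the second otherwise. As $\beta_l=o(l^{-2})$, the sum of the $\gamma_l$ is at most $C\delta h^k+o(h^k)$. Hence
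$$\sum_{l\ge1}\gamma_l=o(h^k). \tag{3}$$
This is the only use of (S2). In particular, uniformly in $|\varphi|\le1$,
$$E|A_n(\varphi)-EA_n(\varphi)|^2\le\frac{E\kappa_0^2+2\sum_l\gamma_l}{nh^{2k}}\le\frac C{nh^k}. \tag{4}$$

*Step 2: the remainder.* Fourier inversion gives
$$\hat s(y)=\frac1{2\pi}\int e^{-\mathrm ity}K^*(ht)\,A_n(e^{\mathrm it\,\cdot})\,dt .$$
So (4) yields $E\|\hat s-E\hat s\|_\infty\le Ch^{-1}(nh^k)^{-1/2}$.

Next, $E\hat s(y)=\int_{\mathbb R^d}f((x,y)-hv)K(v)dv$. Taylor's formula, (S1) and (A2) give $\|E\hat s-s_0\|_\infty\le Ch^r$.

Let $I$ be a compact interval containing every point within distance one of the support of $Y$. Outside $I$ we have $s_0=0$, and
$$E\int_{I^c}|\hat s|\le h^{-k}E|\kappa_0|\int_{|u|\ge1/h}|K(u)|du\le Ch^r. \tag{5}$$
On $I$, the $L^1$ norm is at most $|I|$ times the supremum norm. Therefore
$$\|E\hat s-s_0\|\le Ch^r,\qquad E\|\hat s-s_0\|\le C\big(h^{-1}(nh^k)^{-1/2}+h^r\big).$$
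By (A3), $\|\hat s-s_0\|^2=o_p((nh^k)^{-1/2})$. Thus $T(\hat F_n)$ is defined with probability tending to one, and part (i) gives
$$\sqrt{nh^k}\,\big(T(\hat F_n)-T(F)\big)=\frac{\sqrt{nh^k}}{f_X(x)}\int\chi\hat s+o_p(1). \tag{6}$$

*Step 3: the linear term.* Put $\chi_h(y)=\int\chi(y+hu)K(u)du$. These functions are uniformly bounded and converge pointwise to $\chi$. We have
$$\sqrt{nh^k}\int\chi\hat s=\sum_{j=1}^n\xi_j,\qquad \xi_j=\frac{\kappa_j\chi_h(Y_j)}{\sqrt{nh^k}} .$$
The $\xi_j$ tend to zero uniformly. By step 2 and (A3), $nE\xi_1=\sqrt{nh^k}\int\chi(E\hat s-s_0)\to0$. By dominated convergence,
$$nE\xi_1^2=\iint K^2(v)\chi_h^2(y)f(x-hv,y)\,dy\,dv\longrightarrow f_X(x)^2V .$$
Fix $t$, and put $e_j=e^{\mathrm it\xi_j}$ and $\phi=Ee_1$. Lindeberg's theorem, applied to $n$ independent copies of $\xi_1$, gives $\phi^n\to\exp(-t^2f_X(x)^2V/2)$.

It remains to compare $\phi^n$ with $EP_n$, where $P_j=e_1\cdots e_j$ and $P_0=1$. Since $P_{j-1}=1+\sum_{i<j}P_{i-1}(e_i-1)$,
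$$EP_n-\phi^n=\sum_{j=1}^n\phi^{n-j}\operatorname{Cov}(P_{j-1},e_j)=\sum_{1\le i<j\le n}\phi^{n-j}\operatorname{Cov}\big(P_{i-1}(e_i-1),\,e_j-1\big).$$
Each $e_j-1$ equals $\kappa_j(nh^k)^{-1/2}$ times a function of $Z_j$ bounded by $C|t|$. Also $|P_{i-1}|=1$ and $|\phi|\le1$. Hence, by (3),
$$|EP_n-\phi^n|\le Ct^2h^{-k}\sum_l\gamma_l\longrightarrow0 .$$
So $\sum\xi_j\Longrightarrow N(0,f_X(x)^2V)$. With (6), this gives the limit law, and consistency follows. ∎

### A.2 Proof of Theorem 2

Both $\psi_g$ and $\psi_{g_0}$ are odd about $m$, so both integrate to zero against $g_0$. Therefore
$$\Omega(g,m)=\int\psi_g(g-g_0)=\int\psi_{g_0}(g-g_0)+O(\varepsilon^2)=\int\psi_{g_0}\,g+O(\varepsilon^2).$$
In particular $\Omega(g,m)=O(\varepsilon)$.

For small $\delta$ and $\varepsilon$, (b) gives $\partial_\theta\Omega\le-\lambda/2$ on $[m-\delta,m+\delta]$. With $\delta$ fixed and $\varepsilon$ small enough, this interval contains exactly one zero $\tau(g)$, and $\tau(g)-m=O(\varepsilon)$. The mean value theorem and (b) now give
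$$\Omega(g,m)=(\tau(g)-m)\,(\lambda+O(\varepsilon)).$$
Dividing by the last factor yields (2). ∎

### A.3 Proof of Theorem 3

By Theorem 1 and (1), it suffices to find the influence curves. The three variances then follow by substitution in $V$. We write $\varepsilon=\|g-g_0\|$ and note that $\|G-G_0\|_\infty\le\varepsilon$.

*The R-estimator.* Put $\Gamma(y)=\frac12[G(y)+1-G(2\theta-y)]$. By symmetry, $\Gamma=G_0$ when $(g,\theta)=(g_0,m)$. In general,
$$\|\Gamma-G_0\|_\infty\le\varepsilon+\|g_0\|_\infty|\theta-m| .$$
When $\theta=m$ we have $\Gamma(2m-y)=1-\Gamma(y)$. So $\psi_g=J_R(\Gamma)$ is odd about $m$, and (a) holds with $\psi_{g_0}=J_R(G_0)$. Next,
$$-\partial_\theta\Omega_R(g,\theta)=\int J_R'(\Gamma(y))\,g(2\theta-y)\,g(y)\,dy .$$
The first two factors are uniformly within $O(\varepsilon+|\theta-m|)$ of $J_R'(G_0(y))$ and $g_0(2m-y)=g_0(y)$. The third is within $\varepsilon$ of $g_0$ in $L^1$. So (b) holds with $\lambda=\lambda_R$, and Theorem 2 applies.

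*The M-estimator.* Suppose first that $\Psi'$ and $\Psi''$ are bounded. Condition (a) holds with $\psi_g=\Psi(\cdot-m)$. Condition (b) holds because
$$-\partial_\theta\Omega_M(g,\theta)=\int\Psi'(y-\theta)g(y)dy=\lambda_M+O(\varepsilon+|\theta-m|).$$

In general, multiply $\Psi$ by a smooth, even, compactly supported cutoff equal to one on $I-[m-1,m+1]$. Here $I$ is as in (1) and (5). For $|\theta-m|\le1$, this leaves $\Omega_M$ unchanged when $g$ is supported in $I$, which proves (i). By (5), it changes the estimated equation by $O_p(h^r)$, uniformly in $\theta$. The truncated equation has slope at most $-\lambda_M/2$ near $m$. So, with probability tending to one, the original continuous equation has a zero near $m$, and all such zeros lie within $O_p(h^r)$ of the truncated one. Since $\sqrt{nh^k}\,h^r\to0$, (ii) holds for any of them.

*The L-estimator.* Choose a compact interval $I_0$ that contains $\{a\le G_0\le b\}$ in its interior and on which $g_0\ge c>0$. For small $\varepsilon$, $G$ is strictly increasing on $I_0$, less than $a$ to its left, and greater than $b$ to its right. Each $p\in[a,b]$ therefore has exactly one preimage, and
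$$G^{-1}(p)-G_0^{-1}(p)=\int_{I_0}\big(1\{G(y)<p\}-1\{G_0(y)<p\}\big)dy .$$
Multiplying by $J_L(p)$ and integrating gives Boos's identity,
$$\tau_L(g)-\tau_L(g_0)=-\int_{I_0}\int_0^{G(y)-G_0(y)}J_L(G_0(y)+t)\,dt\,dy .$$
Replace $J_L(G_0(y)+t)$ by $J_L(G_0(y))$. With the substitution $p=G_0(y)$, the error is at most
$$\frac1c\int_{-\varepsilon}^{\varepsilon}\int|J_L(p+t)-J_L(p)|\,dp\,dt\le\frac{\mathrm{TV}(J_L)}c\,\varepsilon^2 ,$$
because the inner integral is at most $|t|$ times the total variation $\mathrm{TV}(J_L)$.

The same substitution shows that
$$\chi_L(v)=\int_{I_0}J_L(G_0(y))\,\big(G_0(y)-1\{v\le y\}\big)dy ,$$
which is bounded and continuous. By Fubini's theorem, $\int\chi_Lg=-\int_{I_0}J_L(G_0)(G-G_0)$. This is the term that remains, and it vanishes at $g=g_0$. Hence (2) holds. ∎

### A.4 Proof of Corollary 4

Insert $\eta(x,y)=h^{-d}K((x-x')/h)K((y-y')/h)-s_0(y)$ in the differential. The term in $s_0$ vanishes because $\int\chi s_0=0$. The substitution $y=y'+hu$ gives the formula. It is bounded because $\chi$ is bounded and $K$ is bounded and integrable. ∎

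### A.5 Proof of Proposition 5

We need only prove (3) for almost every $x$. Take the joint law of $((Z_j)_{j\le0},Z_l)$ minus the product of its two marginals. Let $\nu_l$ be the image of its total variation measure under the projection on $(X_0,X_l)$. Then $\nu_l$ has mass at most $2\beta_l$, and it is dominated by the law of $(X_0,X_l)$ plus the product of the laws of $X_0$ and $X_l$.

So $\nu=\sum_l\nu_l$ is finite, gives no mass to the diagonal, and has an absolutely continuous first marginal. Moreover,
$$\sum_l\gamma_l\le\int\Big|K\Big(\frac{x-u}h\Big)K\Big(\frac{x-v}h\Big)\Big|\,\nu(du,dv).$$

Fix an integer $j\ge1$. Where $|u-v|>1/j$, one of $u,v$ is at distance at least $1/(2j)$ from $x$, so the integrand is $O(h^d)=o(h^k)$. Let $w_j$ be the density of the first marginal of $\nu$ restricted to $\{|u-v|\le1/j\}$.

We use the following form of Lebesgue's differentiation theorem (see Folland [10], Theorem 8.15). If $w\in L^1(\mathbb R^k)$ and $|\varphi(u)|\le C(1+|u|)^{-k-1}$, then $h^{-k}\int\varphi((x-u)/h)w(u)du\to w(x)\int\varphi$ at every Lebesgue point of $w$. With $\varphi=|K|$, it gives
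$$\limsup_{h\to0}h^{-k}\sum_l\gamma_l\le Cw_j(x)$$
for all $j$ and almost every $x$. Finally, $w_j$ decreases in $j$ and $\int w_j=\nu\{|u-v|\le1/j\}\to0$. Hence $w_j\to0$ almost everywhere. ∎
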